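\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ust}{^{\star}}
\newcommand{\phiage}{\phi^{\mathrm{age}}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Dimension-Free Bound on the Gain of State-Dependent Scheduling in Uplink-Downlink Networked Control Systems with Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wireless control loop in which a half-duplex controller either listens to an energy harvesting sensor (uplink) or talks to the actuator (downlink). Dutta and Singh proposed that the sensor should schedule the two links, because it sees the plant state. We bound what this knowledge can be worth. The plant is linear, Gaussian, one-step controllable and of any dimension. The controller is a fixed predictor with deadbeat gain, packet drops and harvests are i.i.d., and the cost is the discounted squared norm of the state. We construct a policy that never looks at the plant and uses one age threshold per battery level. Its cost is at most $C\eta^2(1+\|A\|^2)^{5/3}$ times that of the best state-dependent policy with the same battery and channels. Here $A$ is the system matrix, $C$ is a large absolute constant, and $\eta$, assumed finite, is the mean-square growth of the plant during downlink retransmissions. We have $\eta=1$ if $\|A\|\le1$ or the downlink is lossless. The factor does not depend on the dimension, the noise covariance, the battery capacity, the harvest distribution or the uplink drop probability. For a lossless uplink the exponent $5/3$ improves to $2/3$, which is best possible. The proof combines a prophet inequality for Gaussian systems with an exchange argument that replaces the battery by a random price for time.
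\end{abstract}

\begin{IEEEkeywords}
Wireless networked control system (WNCS), half-duplex controller, energy harvesting, age of information, prophet inequality, submodularity.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature Review}
In a wireless networked control system (WNCS), measurements travel to the controller over an uplink, and commands travel to the actuator over a downlink. A half-duplex controller can use only one of these links in each slot. If the sensor lives on harvested energy, the uplink is also limited by the contents of a battery. A scheduler must therefore decide when to sense and when to control.

Schedulers are of two kinds. A \emph{state-blind} scheduler uses packet ages, acknowledgments and the battery level. A \emph{state-dependent} scheduler may also use the plant state. The second kind performs at least as well, but its dynamic program has a continuous state whose dimension grows with that of the plant. We ask how much is lost by using the first kind.

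\emph{Half-duplex loops}: The choice between measuring and controlling was studied in~\cite{imer} for ideal channels. The work~\cite{huang} allows packet drops and schedules the links from the packet ages. Dutta and Singh~\cite{dutta} add an energy harvesting sensor and move the scheduler to the sensor, on the ground that it is better informed. They study a Markov decision process (MDP) for a scalar plant and report a threshold structure in the plant state. They leave vector plants and the computation of the policy as open directions, and do not quantify the benefit of the sensor's information.

\emph{Energy harvesting sensors}: Optimal state-dependent policies for remote estimation are derived in~\cite{nayyar} under symmetry assumptions on the source. State-blind policies are studied in~\cite{leong,arafa,bacinoglu}, where thresholds on the age or the error covariance are shown to be optimal. In particular,~\cite{bacinoglu} obtains age thresholds that decrease with the battery level, for Poisson energy arrivals and a reliable channel. Stability is analyzed in~\cite{watkins}.

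\emph{Comparisons between the two kinds of scheduler}: For a scalar integrator, event-triggered sampling beats periodic sampling at the same mean rate by a factor of three~\cite{astrom}. Multidimensional versions are considered in~\cite{meng,andren}, and a Wiener process sent over a channel with random delay in~\cite{sun}. The works~\cite{antunes16,nishida} design triggers with performance guarantees relative to periodic control. For the $\ell_2$ gain,~\cite{antunes23} shows that event triggering cannot improve on optimal periodic control while also transmitting less.

These comparisons constrain or price the mean transmission rate. A battery imposes a constraint on every sample path, and for an unstable plant a constant-factor loss of energy can make a finite cost infinite. A comparison on the same hardware therefore cannot spend any extra energy. We know of no earlier bound on the gain of state-dependent scheduling in this setting.

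\subsection{Contributions}
We consider the loop of~\cite{dutta}, with its predictor and deadbeat gain, for a one-step controllable Gaussian plant of any dimension. Harvests and packet drops are i.i.d. Let $\kappa=1+\|A\|^2$, and let $\eta$ be the downlink growth factor defined in~\eqref{eq:eta}, which we assume to be finite.

1) We construct a state-blind policy whose cost is at most $C\eta^2\kappa^{5/3}$ times the optimum over all state-dependent policies, where $C$ is an absolute constant (Theorem~\ref{th:main}). The policy is described by one age threshold per battery level. The thresholds solve an MDP on two integers, whatever the dimension of the plant. Up to the stated factor, this addresses both directions left open in~\cite{dutta}.

2) For a lossless uplink the factor is $C\eta^2\kappa^{2/3}$, and we give a matching example (Theorem~\ref{th:sharp}). Thus, with reliable channels, the largest possible gain from seeing the plant state is of order exactly $(1+\|A\|)^{4/3}$.

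3) We show that, between two successful uplinks, the battery and the uplink drops can be replaced by a random price for time whose law does not depend on the policy (Proposition~\ref{prop:price}). We then show that, at a given price, even knowledge of the whole future noise is of limited use (Lemma~\ref{lem:prophet}). The first step uses lattice methods~\cite{topkis}, Edmonds' greedy argument~\cite{edmonds}, and a discounted form of $L$-convexity~\cite{murota}. The second is a prophet inequality in the spirit of~\cite{krengel}.

4) For remote estimation over the uplink alone, we obtain the factor $C\kappa^{2/3}$ for every drop probability, against every scheduler and every estimator based on the received packets (Corollary~\ref{cor:est}).

The constant $C$ given by the proof is very large. The results describe how the gain scales, and are not meant as numerical guarantees.

\textit{Notation}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\rho(\cdot)$ the spectral radius. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $z_+=z\vee0$, and $\one(\cdot)$ for an indicator. We set $\beta^\infty=0$.

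\section{Problem Formulation}
\subsection{System Model}
The plant state $x(t)\in\bR^n$ evolves as
\begin{equation}
x(t+1)=Ax(t)+v(t)+w(t),\qquad x(0)=0,
\end{equation}
where the $w(t)$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and $\Sigma\neq0$. In each slot $t\ge1$ the scheduler chooses $u(t)=0$ (idle), $u(t)=1$ (uplink) or $u(t)=2$ (downlink). We set $u(0)=0$, so that $x(1)=w(0)$ is the random state at the first decision.

\textit{Channels and battery}: In each slot the uplink is bad with probability $p_1<1$ and the downlink is bad with probability $p_2<1$, independently over time. A transmission succeeds if its channel is good. The scheduler learns about the channels only through instantaneous acknowledgments. An uplink attempt needs $b(t)\ge1$, where the battery level $b(t)\in\{0,\dots,B\}$ starts from a fixed $b(0)$ and obeys
\begin{equation}\label{eq:battery}
b(t+1)=\big(b(t)-\one(u(t)=1)+\ell(t)\big)\wedge B .
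\end{equation}
The harvests $\ell(t)$ are i.i.d.\ with an arbitrary law on $\{0,1,2,\dots\}$. The noise, the two channels and the harvests are mutually independent. The age of the controller's sample starts from $\tau(1)=1$ and obeys
\begin{equation}\label{eq:age}
\tau(t+1)=\begin{cases}1&\text{after an uplink success at }t,\\ \tau(t)+1&\text{otherwise.}\end{cases}
\end{equation}

\textit{Controller}: The controller keeps a prediction $\hat x(t)$, with $\hat x(0)=0$ and
\begin{equation}
\hat x(t+1)=\begin{cases}Ax(t)&\text{after an uplink success at }t,\\ 0&\text{after a downlink success at }t,\\ A\hat x(t)&\text{otherwise.}\end{cases}
\end{equation}
The input is $v(t)=-A\hat x(t)$ at a downlink success, and $v(t)=0$ otherwise. As in~\cite{dutta}, each sample thus produces at most one command. Let $r_a(t)$ be the time stamp of the newest sample whose command reached the actuator before $t$, with $r_a(t)=0$ if there is none. By induction,
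\begin{equation}\label{eq:x}
x(t)=\sum_{s=r_a(t)}^{t-1}A^{t-1-s}w(s).
\end{equation}

The MDP in~\cite{dutta} draws the state after a downlink success from a Gaussian law that depends only on the age. In the loop itself, that state is $A(x(t)-\hat x(t))+w(t)$, and the sensor knows the first term when it decides. We work with the loop itself and do not use the structural results of~\cite{dutta}.

\subsection{Cost Function}
A policy $\phi$ chooses $u(t)$ from $x(0),\dots,x(t)$, the past harvests, decisions and acknowledgments, and private randomness. It is \emph{state-blind} if it does not use the plant states. For $\beta\in(0,1)$, let
\begin{equation}
J(\phi)=\bE_\phi\sum_{t\ge1}\beta^t|x(t)|^2,\qquad J\ust=\inf_\phi J(\phi).
\end{equation}
Put $X_k=\sum_{j=0}^{k-1}A^{k-1-j}w(j)$ and $f(k)=\bE|X_k|^2$. By~\eqref{eq:x}, a state-blind policy has $\bE|x(t)|^2=\bE f(t-r_a(t))$.

\begin{assumption}\label{as:one}
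$\beta p_2\,\rho(A)^2<1$.
\end{assumption}

When $\Sigma$ is positive definite, this is necessary for $J\ust<\infty$, by Proposition~\ref{prop:lower}b) below. Let $G$ have the law $\bP(G=k)=(1-\beta p_2)(\beta p_2)^k$, $k\ge0$, and define
\begin{equation}\label{eq:eta}
\kappa=1+\|A\|^2,\qquad \eta=1\vee\big\|\bE[(A^G)^\top A^G]\big\|,\qquad \bar f=\bE f(G+1).
\end{equation}
These are finite under Assumption~\ref{as:one}. We have $\eta=1$ if $p_2=0$ or $\|A\|\le1$, and $\eta\le2$ if $\beta p_2\|A\|^2\le1/2$. The identity $f(k+j)=f(j)+\bE|A^jX_k|^2$ shows that $f$ is non-decreasing and that, for $k\ge1$,
\begin{equation}\label{eq:growth}
f(k+1)\le\kappa f(k),\qquad \bE f(k+G)\le\eta f(k)+\bar f .
\end{equation}

\section{MDP Formulation}\label{sec:mdp}
In this section we remove the plant and the downlink. Let $g:\{0,1,\dots\}\to[0,\infty)$ be non-decreasing. The \emph{age MDP} has state $(\tau,b)$, actions $u\in\{0,1\}$, dynamics~\eqref{eq:battery}--\eqref{eq:age}, and value
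\begin{equation}\label{eq:W}
W_g(b)=\inf\ \bE\Big[\sum_{t\ge1}\beta^{t-1}g(\tau(t)-1)\ \Big|\ b(0)=b\Big].
\end{equation}
We analyze it one \emph{cycle} at a time, where a cycle runs from one uplink success to the next. A cycle that starts at time $0$ and has length $T$ costs $\sum_{t=0}^{T-1}\beta^tg(t)$.

\subsection{Exchanging Transmission Plans}
Extend the harvests to an i.i.d.\ sequence indexed by $\bZ$, and let $\mathcal G_t=\sigma(\ell(s):s<t)$.

\begin{definition}[Plan]
A plan from $(s,b)$ is a $\mathcal G_t$-adapted process $N(t)$ with increments in $\{0,1\}$, with $N(t)=0$ for $t<s$, and with $N(t)\le M(t)$ for all $t$. Here $M(t)=b$ for $t\le s$, and
\begin{equation}\label{eq:M}
M(t+1)=\big(M(t)+\ell(t)\big)\wedge\big(B+N(t)\big),\qquad t\ge s.
\end{equation}
\end{definition}

The process $N(t)$ counts the attempts that would be made up to slot $t$ if all of them failed. The non-decreasing process $M(t)$ counts the energy accepted by the battery. The battery level after the attempt in slot $t$, if any, is $M(t)-N(t)$.

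Let $Z$ be the index of the first successful attempt. It is independent of the harvests, and $\bP(Z=j)=(1-p_1)p_1^{j-1}$. The cycle ends at $T=\inf\{t:N(t)=Z\}$. For $W:\{0,\dots,B\}\to\bR$, define the terminal cost
\[
R(N)=\bE\big[\beta^TW(M(T)-Z)\big].
\]
Let $\cP W(b)=\bE W((b+\ell(0))\wedge B)$, and let
\[
\cW=\{W:\ W-\beta\cP W\text{ is non-increasing}\}.
\]
The operator $\cP$ preserves monotonicity, and $W=\sum_{t\ge0}\beta^t\cP^t(W-\beta\cP W)$. Hence every $W\in\cW$ is non-increasing.

\begin{lemma}\label{lem:exchange}
Let $W\in\cW$, and let $N_i$ be a plan from $(s_i,b_i)$ for $i=1,2$, where $s_1\le s_2$ and $b_1\ge b_2$. Then $N^+=N_1\vee N_2$ is a plan from $(s_1,b_1)$ that ends at $T_1\wedge T_2$, and $N^-=N_1\wedge N_2$ is a plan from $(s_2,b_2)$ that ends at $T_1\vee T_2$. Moreover,
\[
R(N^+)+R(N^-)\le R(N_1)+R(N_2).
\]
\end{lemma}
\begin{IEEEproof}
Both processes are adapted and have increments in $\{0,1\}$. Their energy processes satisfy
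\begin{equation}\label{eq:Mlattice}
M^+\ge M_1\vee M_2,\qquad M^-\ge M_1\wedge M_2 .
\end{equation}
For $t\le s_2$ this holds because $M^+(t)\ge M_1(t)\ge b_2=M_2(t)=M^-(t)$. For later $t$ it follows from~\eqref{eq:M} by induction. Hence $N^\pm\le M^\pm$, and both are plans.

Fix $Z=j$. Let $\sigma=T_1\wedge T_2$ and $\sigma'=T_1\vee T_2$, which are stopping times. If $\sigma=\infty$, all four terminal costs vanish. Otherwise, let $e\in\{1,2\}$ index the plan that reaches $j$ first, with $e=1$ in case of a tie, and let $l$ index the other plan. Put
\[
y=M_e(\sigma)-j,\qquad y'=(M_1\vee M_2)(\sigma)-j ,
\]
so that $0\le y\le y'\le B$. By~\eqref{eq:Mlattice}, replacing $N_e$ by $N^+$ saves at least $\beta^\sigma[W(y)-W(y')]$.

For $t\ge\sigma$, let $H_t=\sum_{s=\sigma}^{t-1}\ell(s)$ and
\[
\Delta_t=\beta^t\big[W((y+H_t)\wedge B)-W((y'+H_t)\wedge B)\big].
\]
Since $N_e(t)\ge j$ for $t\ge\sigma$,~\eqref{eq:M} gives $M_e(\sigma')-j\ge(y+H_{\sigma'})\wedge B$. Since $N_l(t)<j$ for $t<\sigma'$, it also gives $M_l(\sigma')-j\le(y'+H_{\sigma'})\wedge B$. By~\eqref{eq:Mlattice}, replacing $N_l$ by $N^-$ therefore costs at most $\Delta_{\sigma'}$, where $\Delta_\infty=0$.

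The condition $W\in\cW$ says that $\beta[\cP W(z)-\cP W(z')]\le W(z)-W(z')$ for $z\le z'$. Thus $\Delta_t$ is a non-negative supermartingale, and $\bE[\Delta_{\sigma'}\mid\mathcal G_\sigma]\le\beta^\sigma[W(y)-W(y')]$. The expected loss is at most the saving. Averaging over $j$ completes the proof.
\end{IEEEproof}

\subsection{Solving the Age MDP}
A \emph{threshold rule} attempts the uplink if and only if $\tau\ge\tau\ust(b)$, where $\tau\ust:\{0,\dots,B\}\to\{1,2,\dots,\infty\}$ is non-increasing and $\tau\ust(0)=\infty$. Such rules are familiar from related models~\cite{leong,arafa,bacinoglu}. What we chiefly need from the next result is that $W_g\in\cW$.

\begin{proposition}\label{prop:age}
a) If $g$ is bounded, then $W_g\in\cW$ and a threshold rule is optimal.

b) For general $g$, let $g_i=i\wedge2^{-i}\lfloor2^ig\rfloor$. Then $W_{g_i}\uparrow W_g$, and a threshold rule is optimal.
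\end{proposition}
\begin{IEEEproof}
a) Given a terminal function $W$, define
\[
\Phi_\tau(b)=\inf_N\Big\{\bE\sum_{t=0}^{T-1}\beta^tg(\tau+t)+R(N)\Big\}.
\]
The infimum is over plans from $(0,b)$, with the extra constraint $N(0)=0$ when $\tau=0$. Harvests before time $0$ act only as independent randomization. The map $W\mapsto\Phi_0$ is a $\beta$-contraction, since $T\ge1$ when $\tau=0$. By dynamic programming, its fixed point is $W_g$.

Let $W\in\cW$ and $b_1\ge b_2$. Take a plan $N_1$ for $\Phi_0(b_1)$ and a plan $N_2$ for $\Phi_1(b_2)$. Use $N^+$ for $\Phi_1(b_1)$, and use $N^-$, which has $N^-(0)=0$, for $\Phi_0(b_2)$. The higher cost rate $g(1+t)$ is now paid until the earlier of the two ending times, so the total running cost does not increase. With Lemma~\ref{lem:exchange}, this gives
\[
\Phi_1(b_1)+\Phi_0(b_2)\le\Phi_0(b_1)+\Phi_1(b_2).
\]
Thus $\Phi_1-\Phi_0$ is non-increasing. Since $\Phi_0=g(0)+\beta\cP\Phi_1$, the function $\Phi_0-\beta\cP\Phi_0=g(0)+\beta\cP(\Phi_1-\Phi_0)$ is non-increasing. The contraction therefore maps the closed non-empty set $\cW$ into itself, and $W_g\in\cW$.

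Now take $W=W_g$. Suppose an attempt is optimal at $(\tau_2,b_2)$, and let $\tau_1\ge\tau_2$ and $b_1\ge b_2$. Choose optimal plans $N_i$ for $\Phi_{\tau_i}(b_i)$ with $N_2(0)=1$. The same exchange shows that $N^+$ is optimal for $\Phi_{\tau_1}(b_1)$, and $N^+(0)=1$. Hence the optimal policy that attempts whenever an attempt is optimal is a threshold rule.

b) Along a subsequence, the optimal thresholds for $g_i$ converge in $\{1,\dots,\infty\}^{B+1}$. On each finite horizon, these rules eventually coincide with the limit rule. The cost of the limit rule under $g$ is therefore at most $\lim_iW_{g_i}$, which is at most $W_g$.
\end{IEEEproof}

\subsection{Replacing the Battery by a Price}
Suppose each slot of a cycle earns a reward $\lambda\ge0$. The best net reward under the cost rate $g$ is
\[
g^*(\lambda)=\sum_{t\ge0}\beta^t(\lambda-g(t))_+ .
\]
Under an arbitrary cumulative cost $\Gamma:\{1,2,\dots,\infty\}\to[0,\infty]$ with $\Gamma(1)<\infty$, it is
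\[
\Gamma^*(\lambda)=\sup_{1\le T\le\infty}\Big\{\lambda\sum_{t=0}^{T-1}\beta^t-\Gamma(T)\Big\}.
\]
The next result says that the benefit of replacing $g$ by $\Gamma$ for one cycle is at most an average of $\Gamma^*-g^*$. It applies to each $g_i$ of Proposition~\ref{prop:age}.

\begin{proposition}\label{prop:price}
Let $g$ be bounded with values in $\delta\bZ$ for some $\delta>0$, let $W=W_g$, and fix $b$. There is a random variable $\Lambda\ge0$ with finitely many values, whose law does not depend on $N$ or $\Gamma$, such that
\begin{equation}\label{eq:price}
\bE\Gamma(T)+R(N)\ \ge\ W(b)+\bE\big[g^*(\Lambda)-\Gamma^*(\Lambda)\big]
\end{equation}
for every $\Gamma$ and every plan $N$ from $(0,b)$ with $N(0)=0$.
\end{proposition}
\begin{IEEEproof}
Write $g(t)=\delta\sum_{k=1}^m\one(t\ge h_k\ust)$ with $0\le h_1\ust\le\dots\le h_m\ust$, and put $h_0\ust=0$. For $h=(h_0,\dots,h_m)\in\bZ^{m+1}$, define
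\[
\Psi(h)=\inf_N\Big\{R(N)+\frac{\delta}{1-\beta}\sum_{k=1}^m\bE(\beta^{h_k}-\beta^T)_+\Big\},
\]
where $N$ ranges over plans from $(h_0,b)$ with $N(h_0)=0$. This is the value of a cycle that starts at $h_0$ and whose cost rate steps up at $h_1,\dots,h_m$. In particular, $\Psi(h\ust)=W(b)$.

\emph{Step 1: Two properties of $\Psi$.} Let $\mathbf e=(1,\dots,1)$. Since the harvests are stationary,
\begin{equation}\label{eq:hom}
\Psi(h+\mathbf e)=\beta\Psi(h).
\end{equation}
Given plans for $h$ and $h'$, use $N^+$ for $h\wedge h'$ and $N^-$ for $h\vee h'$. Neither makes an attempt in its starting slot. The function $(\beta^{h_k}-\beta^T)_+$ is submodular in $(h_k,T)$, because it is a convex function of $\beta^{h_k}-\beta^T$. Lemma~\ref{lem:exchange} therefore gives
\begin{equation}\label{eq:sub}
\Psi(h\wedge h')+\Psi(h\vee h')\le\Psi(h)+\Psi(h').
\end{equation}

\emph{Step 2: A supporting function.} Define an increasing chain $(z^j)_{j\in\bZ}$ by $z^0=h\ust$, where $z^{j+1}$ is obtained from $z^j$ by adding $1$ to coordinate $j\bmod(m+1)$. Put $a_k=\Psi(z^k)-\Psi(z^{k+1})$ for $0\le k\le m$. By~\eqref{eq:hom}, the step of the chain that raises coordinate $k$ from $h_k\ust+i$ lowers $\Psi$ by $\beta^ia_k$, and $\sum_ka_k=(1-\beta)W(b)$.

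Fix $h$. Whenever $h\wedge z^{j+1}\ne h\wedge z^j$, we may apply~\eqref{eq:sub} to $h\wedge z^{j+1}$ and $z^j$ to get
\[
\Psi(h\wedge z^{j+1})-\Psi(h\wedge z^j)\ge\Psi(z^{j+1})-\Psi(z^j).
\]
Choose $i_0$ with $h\ust-i_0\mathbf e\le h$, and sum along the chain from that point. This gives
\[
\Psi(h)\ge\beta^{-i_0}W(b)-\sum_{k=0}^ma_k\sum_{i=-i_0}^{h_k-h_k\ust-1}\beta^i=\sum_{k=0}^m\frac{a_k\beta^{h_k-h_k\ust}}{1-\beta}.
\]
For $k\ge1$, raising coordinate $k$ from $h_k\ust$ lowers the cost of each plan by $\delta\beta^{h_k\ust}\bP(T>h_k\ust)$. Hence $a_k=\delta\beta^{h_k\ust}\pi_k$ for some $\pi_k\in[0,1]$. Taking $h_0=0$, we find that every plan in the statement satisfies
\begin{equation}\label{eq:support}
R(N)\ge W(b)+\frac{\delta}{1-\beta}\sum_{k=1}^m\Big[\pi_k(\beta^{h_k}-\beta^{h_k\ust})-\bE(\beta^{h_k}-\beta^T)_+\Big]
\end{equation}
for all integers $h_1,\dots,h_m$. By continuity, the value $h_k=\infty$ is also allowed.

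\emph{Step 3: The price.} Let $U$ be uniform on $[0,1]$, and set $\Lambda=\delta\sum_{k=1}^m\one(U\le\pi_k)$. Given a plan, choose a non-increasing function $Q:[0,1]\to\{1,\dots,\infty\}$ such that $Q(U)$ has the law of $T$. With $h_k=Q(\pi_k)$, the $k$th bracket in~\eqref{eq:support} equals
\[
\bE\Big[\one(U\le\pi_k)\big((1-\beta^{h_k\ust})-(1-\beta^{Q(U)})\big)\Big].
\]
For $0\le j\le m$ we have $g^*(j\delta)=\frac{\delta}{1-\beta}\sum_{k=1}^j(1-\beta^{h_k\ust})$, and the sum over any other $j$ indices is at least as large. Consequently,
\[
R(N)\ge W(b)+\bE\Big[g^*(\Lambda)-\Lambda\sum_{t=0}^{Q(U)-1}\beta^t\Big].
\]
Adding $\bE\Gamma(T)=\bE\Gamma(Q(U))$ to both sides gives~\eqref{eq:price}.
\end{IEEEproof}

\section{Structural Results}
We now return to the control loop, and take
\[
g(k)=f(k+2),\qquad W\ust=W_g(b(0)),\qquad K=C_1\kappa^{2/3},
\]
where $C_1$ is the absolute constant of Lemma~\ref{lem:prophet} in the appendix. We first bound the cost of every policy from below.

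\begin{proposition}\label{prop:lower}
The following hold:
\[
\text{a) }\ \beta^2W\ust\le KJ\ust,\qquad
\text{b) }\ \frac{\beta\bar f}{1-\beta}\le J\ust,\qquad
\text{c) }\ \frac{\beta^4f(3)}{1-\beta}\le1000\,J\ust .
\]
\end{proposition}
\begin{IEEEproof}
a) Fix a policy, and let $W=W_{g_i}$ for one of the approximations $g_i\le g$. Let $r$ be either $0$ or the time of an uplink success, and let $b$ be the battery level left in that slot before harvesting. Condition on the history up to the outcome of slot $r$, which includes neither $w(r)$ nor $\ell(r)$. Let $r+T$ and $r+S$ be the times of the next uplink success and the next downlink success. For $1\le k\le T$,
\[
x(r+k+1)=Y_k+m_k\one(k<S)+w(r+k),
\]
where $Y_k=\sum_{j=0}^{k-1}A^{k-j}w(r+j)$, and $m_k=A^{k+1}x(r)$ is fixed by the conditioning. The noise $w(r+k)$ is independent of everything up to the outcome of slot $r+k$. In expectation, we may therefore replace $|x(r+k+1)|^2$ by
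\[
c_k(S)=f(1)+|Y_k+m_k\one(k<S)|^2 .
\]
Define $\Gamma(t)=K\inf_{1\le s\le\infty}\sum_{k=1}^t\beta^{k-1}c_k(s)$, which depends only on the plant noise. We have $f(1)+\bE|Y_k|^2=f(k+1)=g(k-1)$. Thus Lemma~\ref{lem:prophet} and~\eqref{eq:growth} give
\begin{equation}\label{eq:conj}
\bE\Gamma^*(\lambda)\le g^*(\lambda)\le g_i^*(\lambda)\qquad\text{for all }\lambda\ge0 .
\end{equation}

Now fix the whole future of the plant noise, the downlink channel and the policy's private randomness. These are independent of the harvests and the uplink outcomes. The attempts that the policy would make after $r$, if all of them failed, then form a plan from $(0,b)$ with $N(0)=0$, after a time shift. Apply Proposition~\ref{prop:price} to this plan, and average over the variables that were fixed. The law of $\Lambda$ does not depend on them, so~\eqref{eq:conj} yields
\[
\bE\Big[K\sum_{k=1}^T\beta^{k-1}|x(r+k+1)|^2+\beta^TW(b')\Big]\ge W(b),
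\]
where $b'$ is the level left at $r+T$. Multiply by $\beta^r$ and sum over the cycles. Since $W$ is bounded, the sum telescopes to $K\,\bE\sum_{t\ge2}\beta^{t-2}|x(t)|^2\ge W_{g_i}(b(0))$. Let $i\to\infty$ and use Proposition~\ref{prop:age}b).

b) Condition on the downlink channel states. Let $k\le t$ be the largest integer such that the downlink is bad in all of the slots $t-k+1,\dots,t-1$. No input is applied in these slots. Thus $x(t)$ is the sum of $\sum_{s=t-k}^{t-1}A^{t-1-s}w(s)$ and a vector independent of it, and its conditional second moment is at least $f(k)$. We have $\bP(k>j)=p_2^j\one(t>j)$. Averaging over $t$ with the weights $(1-\beta)\beta^{t-1}$ gives $(\beta p_2)^j=\bP(G+1>j)$, which proves b).

c) Let $t\ge3$. We always have $r_a(t)\le t-2$, and equality needs $u(t-2)=1$ and $u(t-1)=2$. So equality cannot hold at both $t$ and $t+1$.

If $r_a(t)\le t-3$, then $r_a(t)$ is the stamp held by either the actuator or the controller at the end of slot $t-3$. Let $V_t$ be the smaller of the two squared norms that~\eqref{eq:x} gives for these stamps. Each of the two vectors is a copy of $X_3$ plus an independent vector. Markov's inequality and~\eqref{eq:gauss}, with $\theta=250/f(3)$, give
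\[
\bP\big(V_t\le f(3)/250\big)\le2e/\sqrt{501}<1/4 .
\]
Hence $\bE[|x(t)|^2+|x(t+1)|^2]\ge\bE[V_t\wedge V_{t+1}]\ge f(3)/500$. Multiply by $\beta^{t+1}$ and sum over $t\ge3$. The left side sums to at most $2J(\phi)$.
\end{IEEEproof}

We next run an optimal threshold rule $\tau\ust$ of the age MDP on the half-duplex loop.

\begin{definition}[Age-threshold Policy]
The policy $\phiage$ keeps a copy $(\tilde\tau,\tilde b)$ of the state of the age MDP, equal to $(\tau,b)$ at $t=1$.
\begin{itemize}
\item If the controller holds a sample whose command has not been delivered, it chooses $u=2$.
\item Otherwise it chooses $u=1$ if $\tilde\tau\ge\tau\ust(\tilde b)$, and $u=0$ if not.
\item The copy is frozen in a downlink slot if that slot is a retransmission or if $\tilde\tau\ge\tau\ust(\tilde b)$. In every other slot it is updated by~\eqref{eq:battery}--\eqref{eq:age}.
\end{itemize}
\end{definition}

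This policy is state-blind. It is feasible because no energy is spent while the copy is frozen, so that $\tilde b\le b$ at all times.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that every system of Section~II that satisfies Assumption~\ref{as:one} has
\[
J(\phiage)\le C\,\eta^2\kappa^{5/3}\,J\ust .
\]
If moreover $p_1=0$, then $J(\phiage)\le C\,\eta^2\kappa^{2/3}\,J\ust$.
\end{theorem}
\begin{IEEEproof}
Let $r_0=0$, and let $r_1<r_2<\cdots$ be the uplink successes. For $i\ge1$, let $D_i$ be the number of downlink retransmissions of the $i$th command. Let $\xi_i=1$ if the copy is frozen in slot $r_i+1$, and $\xi_i=0$ otherwise. Put $D_0=\xi_0=0$.

Whether a slot is frozen is decided before its harvest is seen. After deleting the frozen slots, the copy is therefore an optimal trajectory of the age MDP, independent of the i.i.d.\ geometric variables $D_1,D_2,\dots$. Let $T_0,T_1,\dots$ be its cycle lengths. Then $r_{i+1}=r_i+T_i+\xi_i+D_i$. Cycles that never start contribute zero to all sums below.

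The actuator's stamp equals $r_i$ during the $L_i=T_i+\xi_i+D_{i+1}$ slots that start at $t_i=r_i+D_i+2$. These intervals partition $\{2,3,\dots\}$, so
\[
J(\phiage)=\beta f(1)+\sum_i\bE\,\beta^{t_i}\sum_{j=0}^{L_i-1}\beta^jg(j+D_i).
\]
For $i\ge1$ and any $\varphi\ge0$,
\begin{equation}\label{eq:tilt}
\bE[\beta^{D_i}\varphi(D_i)]=\bE[\beta^{D_i}]\,\bE\varphi(G),\qquad
\bE\sum_{j=0}^{D_i-1}\beta^j\varphi(j)=\bE\Big[\sum_{j=0}^{D_i-1}\beta^j\Big]\bE\varphi(G).
\end{equation}
The variable $D_i$ is independent of $(r_i,L_i)$. By~\eqref{eq:tilt} and~\eqref{eq:growth}, replacing $g(j+D_i)$ by $\eta g(j)+\bar f$ can only increase the expression for the cost. Next, write
\[
\sum_{j=0}^{L_i-1}\beta^jg(j)=\sum_{j=0}^{D_{i+1}-1}\beta^jg(j)+\beta^{D_{i+1}}\sum_{j=0}^{T_i+\xi_i-1}\beta^jg(j+D_{i+1}).
\]
The variable $D_{i+1}$ is independent of $(t_i,T_i,\xi_i)$. By~\eqref{eq:tilt} and~\eqref{eq:growth} again, the mean of this sum over $D_{i+1}$ is at most the mean of
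\[
\eta\sum_{j=0}^{T_i+\xi_i-1}\beta^jg(j)+\big(\eta g(0)+\bar f\big)\sum_{j=0}^{L_i-1}\beta^j .
\]
Since $t_i\ge2+T_0+\dots+T_{i-1}$, we have
\begin{equation}\label{eq:virtual}
\sum_i\bE\,\beta^{t_i}\sum_{j=0}^{T_i-1}\beta^jg(j)\le\beta^2W\ust .
\end{equation}
Also $g(0)/(1-\beta)\le W\ust$. Combining these bounds,
\[
J(\phiage)\le\beta f(1)+\frac{2\eta\beta^2\bar f}{1-\beta}+\eta^2\big(2\beta^2W\ust+\Xi\big),\qquad
\Xi=\sum_i\bE\,\xi_i\beta^{t_i+T_i}g(T_i).
\]
Now $\beta f(1)\le J\ust$, so Proposition~\ref{prop:lower}a) and b) give
\[
J(\phiage)\le(1+2\eta+2\eta^2K)J\ust+\eta^2\Xi .
\]
In general $g(T_i)\le\kappa g(T_i-1)$, and~\eqref{eq:virtual} gives $\Xi\le\kappa\beta^2W\ust\le\kappa KJ\ust$. This proves the first claim.

If $p_1=0$, then $\xi_i=1$ implies $T_i=1$ and $t_i\ge3$. The $t_i$ are distinct, so $\Xi\le\beta^4f(3)/(1-\beta)\le1000J\ust$ by Proposition~\ref{prop:lower}c). This proves the second claim.
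\end{IEEEproof}

The exponent in the second claim cannot be lowered. In the following example a small fraction of the updates must be late, and a sensor that sees the plant can choose which ones.

\begin{theorem}\label{th:sharp}
For every $a\ge1$ there is a system with $n=4$, $\|A\|=a$ and $p_1=p_2=0$ in which every state-blind policy has $J(\phi)\ge a^{4/3}J\ust/72$.
\end{theorem}
\begin{IEEEproof}
Let $Ax=(0,x_1,x_2,ax_3)$, and let the noise be a standard Gaussian scalar $w(t)$ entering the first coordinate. Then $f(k)=k$ for $k\le3$, and $f(k)=3+a^2$ for $k\ge4$. Put $\zeta=a^{-2/3}$ and $\chi=\bP(|w(0)|\le\zeta)\in[\zeta/2,\zeta]$. Let $b(0)=0$, and let the harvests be Bernoulli with mean $\nu=1/(2+\chi/2)$. Note that $1-2\nu\ge\chi/5$.

A slot $t\ge4$ has $t-r_a(t)\le3$ only if there was an uplink at $t-2$ or $t-3$. The mean number of uplinks in the first $s$ slots is at most $\nu s$. Hence a state-blind policy has $\sum_{t\le s}\bE|x(t)|^2\ge a^2(\chi s/5-3)$. Summation by parts shows that, for $\beta$ close enough to $1$,
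\[
(1-\beta)J(\phi)\ge a^2\chi/6\ge a^{4/3}/12
\]
for every $B$ and every state-blind $\phi$.

Now consider the following policy. After an uplink at time $r$, it uses the downlink at $r+1$. The next uplink is due at $r+3$ if $|w(r)|\le\zeta$, and at $r+2$ otherwise. It is made in the first slot with energy from then on. The sensor can read $w(r)$ from $x(r+1)$. The first uplink is timed in the same way, with $r=0$.

First let $B=\infty$. The variables $w(r)$ at successive uplinks are i.i.d., so the long-run spacing of the uplinks is at least $2+\chi>1/\nu$. The battery level thus tends to infinity, and almost surely only finitely many uplinks are postponed. For all large $t$ we then have
\[
x_4(t)^2\le a^2w(t-4)^2\,\one(|w(t-4)|\le\zeta),
\]
and the right side has mean at most $a^2\zeta^3=1$. Since $x_4(t)^2\le a^2w(t-4)^2$ always, uniform integrability gives $\limsup_t\bE x_4(t)^2\le1$. The other coordinates contribute at most $3$.

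Fix $\beta$ so close to $1$ that the state-blind bound holds and this policy has $(1-\beta)J\le5$. With a finite $B$, the trajectory is unchanged during the first $B$ slots, and $\bE|x(t)|^2\le3+a^2$ in every slot. Hence $(1-\beta)J\ust\le6$ for large $B$, which proves the claim.
\end{IEEEproof}

Finally, consider remote estimation. There is no downlink, $v\equiv0$, and the cost is $\bE\sum_{t\ge1}\beta^t|x(t)-\hat x(t)|^2$. The estimate $\hat x(t)$ may now be any function of the packets received before $t$ and their arrival times. In particular, it may draw inferences from the absence of packets.

\begin{corollary}\label{cor:est}
In this estimation problem, take an optimal threshold rule for $g(k)=f(k+1)$, together with the predictor $\hat x(t)=A^{\tau(t)}x(t-\tau(t))$. For every $n$, $\Sigma$, $p_1$, $B$, $\beta$ and harvest law, their cost is at most $C_1\kappa^{2/3}$ times that of any scheduler and estimator.
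\end{corollary}
\begin{IEEEproof}
The stated pair costs $\beta W_g(b(0))$. For any other pair, consider a cycle that starts at $r$. For $1\le k\le T$, no packet arrives in the slots $r+1,\dots,r+k-1$, so $\hat x(r+k)$ is determined at time $r$. The error at $r+k$ is therefore $Y_k+m_k+w(r+k-1)$, where $Y_k=\sum_{j=0}^{k-2}A^{k-1-j}w(r+j)$ and $m_k$ is determined at time $r$. The noise $w(r+k-1)$ is independent of $(Y_k,\one(T\ge k))$, and $f(1)+\bE|Y_k|^2=g(k-1)$. The proof of Proposition~\ref{prop:lower}a), with these $Y_k$ and $S=\infty$, shows that the pair costs at least $\beta W_g(b(0))/K$.
\end{IEEEproof}

\section{Conclusion}
We have bounded the benefit of letting the sensor use the plant state to schedule a half-duplex loop with a fixed deadbeat controller. The bound depends only on the growth of the plant in one slot and during downlink retransmissions. Within this factor, a vector plant can be scheduled by one age threshold per battery level, with no extra energy or storage. With reliable channels, the worst-case gain is of order exactly $(1+\|A\|)^{4/3}$.

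Several questions remain. We do not know the best exponent for a lossy uplink, whether the factor $\eta^2$ is needed, or the best absolute constant. Identity~\eqref{eq:hom} and the renewal at each success rely on i.i.d.\ harvests and drops, so Markov models need a new argument. Theorem~\ref{th:main} also does not cover controllers that decode the scheduling decisions as messages about the plant.

\appendix[A Gaussian Prophet Inequality]
We use the following fact. If $Y$ is a centered Gaussian vector with covariance $V$, $m$ is a fixed vector and $\theta>0$, then
\begin{equation}\label{eq:gauss}
\bE e^{-\theta|Y+m|^2}=\frac{e^{-\theta m^\top(I+2\theta V)^{-1}m}}{\sqrt{\det(I+2\theta V)}}\le\frac1{\sqrt{\det(I+2\theta V)}}\le\frac1{\sqrt{1+2\theta\,\bE|Y|^2}} .
\end{equation}

\begin{lemma}\label{lem:prophet}
There is an absolute constant $C_1$ with the following property. Let $w_0,w_1,\dots$ be i.i.d.\ centered Gaussian vectors, and let $Y_k=\sum_{j=0}^{k-1}H_{k-j}w_j$ for fixed matrices $H_1,H_2,\dots$. Let $m_k$ be fixed vectors, $c>0$, and $q(k)=c+\bE|Y_k|^2$. Suppose that $q(k+1)\le\kappa q(k)$ for all $k\ge1$, and put $K=C_1\kappa^{2/3}$. Then, for all $\lambda\ge0$,
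\[
\bE\sup_{1\le T,S\le\infty}\ \sum_{k=1}^T\beta^{k-1}\Big[\lambda-K\big(c+|Y_k+m_k\one(k<S)|^2\big)\Big]\le\sum_{k\ge1}\beta^{k-1}(\lambda-q(k))_+ .
\]
\end{lemma}
\begin{IEEEproof}
Let
\[
\Omega(t)=\min_S\sum_{k=1}^t|Y_k+m_k\one(k<S)|^2,\qquad F_0(t)=\sum_{k=1}^t\bE|Y_k|^2 .
\]
The process $\Omega$ is non-decreasing, and we set $\Omega(t)=0$ for $t\le0$. Let $F$ be the piecewise linear function with $F(t)=\sum_{k=1}^tq(k)$ at the integers $t\ge0$.

\emph{Step 1: A Laplace transform bound.} Let $V_t$ be the covariance of $(Y_1,\dots,Y_t)$. For $\theta>0$, put $\psi(t)=\frac12\log\det(I+2\theta V_t)$, with $\psi(0)=0$. Then
\begin{equation}\label{eq:psi}
\tfrac12\log(1+2\theta F_0(t))\le\psi(t)\le\theta F_0(t).
\end{equation}
We claim that $\psi$ is convex in $t$. Let $O_k$ be $\sqrt{2\theta}\,Y_k$ plus independent standard Gaussian noise. Then $\psi(t)$ is the mutual information $I(w_0,\dots,w_{t-1};O_1,\dots,O_t)$. Given $w_0$, the observation $O_1$ is uninformative, and $O_2,\dots,O_t$ form a shifted copy of the same model. The chain rule gives $\psi(t)-\psi(t-1)=I(w_0;O_1,\dots,O_t)$, which is non-decreasing in $t$.

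For $t\ge1$, let $s\ge1$ be the least integer with $\psi(s)\ge\psi(t)/2$. If $S>s$, the sum defining $\Omega(t)$ is at least $\sum_{k=1}^s|Y_k+m_k|^2$. If $S\le s$, it is at least $\sum_{k=s}^t|Y_k|^2$. By~\eqref{eq:gauss}, the Laplace transform of the first sum is at most $e^{-\psi(s)}$. By~\eqref{eq:gauss} and Fischer's determinant inequality, that of the second is at most $e^{-(\psi(t)-\psi(s-1))}$. Hence
\begin{equation}\label{eq:laplace}
\bE e^{-\theta\Omega(t)}\le2e^{-\psi(t)/2}.
\end{equation}

In Steps 2 and 3, $T\ge1$ is any bounded random integer, not necessarily a stopping time. Write $\bE T=h+\varepsilon$, where $h\ge1$ is an integer and $0\le\varepsilon<1$. Put $J_0=\bE[\Omega(T)+cT]>0$. We will show that
\begin{equation}\label{eq:jensen}
F(\bE T)\le KJ_0 .
\end{equation}

\emph{Step 2: The integer part.} Suppose $F_0(h)>0$. Choose $\theta$ so that $\psi(h)=5$, and let $\gamma=\psi(h)-\psi(h-1)\ge5/h$. By convexity, $\psi(t)\ge5+\gamma(t-h)$ for all integers $t\ge0$. Since $\Omega$ is non-decreasing,
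\[
e^{\gamma(T-h)/4-\theta\Omega(T)}\le\frac\gamma4\int_{-\infty}^{\infty}e^{\gamma(s-h)/4}\,e^{-\theta\Omega(\lceil s\rceil)}\,ds .
\]
Take expectations, use~\eqref{eq:laplace}, and substitute $z=\gamma(s-h)/4$. This gives
\[
\bE e^{\gamma(T-h)/4-\theta\Omega(T)}\le\int_{-\infty}^\infty e^z\big(1\wedge2e^{-5/2-2z}\big)\,dz=2^{3/2}e^{-5/4}\le e^{-1/5}.
\]
By Jensen's inequality and $\bE T\ge h$, we get $\theta\,\bE\Omega(T)\ge1/5$. By~\eqref{eq:psi}, $2\theta F_0(h)\le e^{10}$. Thus $F_0(h)\le K_0\,\bE\Omega(T)$ with $K_0=6\cdot10^4$, and this also holds if $F_0(h)=0$. It follows that
\begin{equation}\label{eq:integer}
F(h)\le K_0J_0 .
\end{equation}

\emph{Step 3: The fractional part.} Let $\mu=\bE|Y_{h+1}|^2/J_0$. Since $q(h+1)\le\kappa q(h)\le\kappa F(h)$, we have $\mu\le\kappa K_0$. We claim that
\begin{equation}\label{eq:eps}
\varepsilon\mu\le K_0\,\mu^{2/3}.
\end{equation}
This is clear if $\mu\le K_0^3$. Otherwise, take $\theta=\mu^{-1/3}/J_0$. By~\eqref{eq:psi} and~\eqref{eq:integer}, $\psi(h)\le1$ and $\psi(h+1)\ge\frac13\log\mu$. Convexity gives $\psi(h+j)\ge j(\frac13\log\mu-1)$ for $j\ge1$. On every sample path,
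\[
(T-h)_+\le\theta\Omega(T)+\sum_{j\ge1}j\,\one\big(\theta\Omega(h+j)\le j\big).
\]
The first term has mean at most $\mu^{-1/3}$. For $j=1$, we use $\Omega(h+1)\ge|Y_{h+1}|^2\wedge|Y_{h+1}+m_{h+1}|^2$. Markov's inequality and~\eqref{eq:gauss} then bound the probability of the event by $2e\mu^{-1/3}$. For $j\ge2$,~\eqref{eq:laplace} bounds it by $2(e^{3/2}\mu^{-1/6})^j$, and $e^{3/2}\mu^{-1/6}\le1/2$. Hence
\[
\varepsilon\le\bE(T-h)_+\le(1+2e+12e^3)\mu^{-1/3},
\]
which proves~\eqref{eq:eps}. Consequently,
\[
F(\bE T)=F(h)+\varepsilon c+\varepsilon\mu J_0\le\big(K_0+1+K_0^{5/3}\kappa^{2/3}\big)J_0 .
\]
Since $q$ is non-decreasing, $\kappa\ge1$. Thus~\eqref{eq:jensen} holds with $C_1=2K_0^{5/3}$.

\emph{Step 4: Discounting.} Let $T,S\in\{1,\dots,\infty\}$ be arbitrary random variables, and let $d_k=\lambda-K(c+|Y_k+m_k\one(k<S)|^2)$. For $i\ge1$, apply~\eqref{eq:jensen} to $T\wedge i$ to get
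\[
\bE\sum_{k=1}^{T\wedge i}d_k\le\lambda\,\bE[T\wedge i]-F\big(\bE[T\wedge i]\big)\le\sum_{k=1}^i(\lambda-q(k))_+ .
\]
Multiply by $(1-\beta)\beta^{i-1}$ and sum over $i$. The order of summation may be exchanged because $d_k\le\lambda$. We obtain
\[
\bE\sum_{k=1}^T\beta^{k-1}d_k\le\sum_{k\ge1}\beta^{k-1}(\lambda-q(k))_+ .
\]
The supremum in the lemma is over a countable set and is bounded above. So $(T,S)$ can be chosen measurably to come arbitrarily close to it, which completes the proof.
\end{IEEEproof}

\end{document}
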